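# Lower bounds for adjoint methods in optimal control of relay systems that leave a sliding mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pytlak and Suski obtained a weak maximum principle and a convergent descent algorithm for hybrid systems with sliding modes, assuming that every admissible control switches transversally. We show that without this assumption both conclusions fail for a whole class of problems. The class consists of one-sided relay systems with constant input matrices, control cost $\frac12\|u\|^2$, an inactive control bound, and a sign condition saying that motion off the switching surface is penalized. At every control whose trajectory slides and then ends off the surface, every convex combination of $k$ adjoint gradients has norm at least $c/k$. This order is attained. No such control satisfies the weak maximum principle. An infinite run of the descent algorithm from a continuous control cannot accumulate at a local minimizer of this kind, whatever the Armijo parameter. For a strongly convex dry friction problem started from zero, the error also persists under refinement of the control grid. For a family of such problems, $\Theta(\varepsilon^{-1/2})$ evaluations of cost and gradient are necessary and sufficient for accuracy $\varepsilon$. On one member of the family, no sequence of gradient steps of sizes in $[0,1]$ from zero attains the optimal rate.

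## 1. Introduction

A hybrid system is in a sliding mode when the vector fields on both sides of a switching surface hold the state on that surface. The standard example is a body held at rest by dry friction. The body breaks away when the applied force reaches the friction threshold, so the guard for leaving the sliding mode depends on the control.

Pytlak and Suski [1] derive adjoint equations for this transition, their *Case 3–1*. They prove that accumulation points of an Armijo descent algorithm satisfy a weak maximum principle. Their hypotheses **(H2)** and **(H3)** require transversal, well separated switchings for *all* admissible controls. A version with piecewise constant controls is implemented in [2]. We ask what remains of these results when the two hypotheses are removed, and how much can be recovered by using several adjoint solutions instead of one.

Other obstacles in this area are known. Time stepping gives wrong sensitivities [3], which switch detection repairs [4]. Here trajectories and adjoints are exact. Optimality conditions for the closely related sweeping process and stop operator use measures or adjoints of bounded variation [5, 6]. Our first bound measures how well finitely many classical adjoints can replace such multipliers.

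Steepest descent can fail on nonsmooth convex functions [7]. The closest result is that of Asl and Overton [8]. They give a piecewise linear function on which Armijo–Wolfe steps are summable from every starting point where it is differentiable, unless the Armijo parameter is small. We also use summability of the steps. Our conclusion holds for every Armijo parameter and for a class of nonlinear control problems, because the steps leave jumps in the control that are never removed.

Under hypotheses **(A1)**–**(A3)** below, we prove the following.

- At a control whose trajectory slides and ends off the surface, $k$ adjoint gradients leave a residual of at least $c/k$ (Theorem 4.1).
- An infinite descent sequence with a continuous initial control has no local minimizer of this kind as an accumulation point (Theorem 5.2). If all controls are uniformly of this kind, a version for constant initial controls holds uniformly on fine grids (Theorem 5.3).
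- On a strongly convex family, the best possible cost error after $k$ evaluations of cost and gradient has order $k^{-2}$ (Theorem 6.1). On one member, gradient steps of any sizes in $[0,1]$ from zero lose a factor $\sqrt{\log k}$ in distance infinitely often (Theorem 6.2).

The order $k^{-2}$ lies strictly between the geometric rate for smooth strongly convex problems and the rate $k^{-1}$ for general nonsmooth ones [9]. We know of no earlier complexity lower bound for adjoint methods with sliding modes. No theorem of [1] is contradicted, since we do not assume **(H2)** or **(H3)**.

## 2. Optimal control problem with a sliding mode

Let $T=[t_0,t_f]$, and let $\mathcal U$ be the set of measurable $u:T\to\mathbb R^m$ with $|u(t)|\le A$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms. Problem **(P)** is to minimize

$$F(u)=\psi(v(t_f),y(t_f))+\tfrac12\|u\|^2$$

over $\mathcal U$, where $(v,y)\in\mathbb R\times\mathbb R^n$ solves

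$$v'\in b^Tu+a(t,v,y)+K(1-\operatorname{Sgn}v),\qquad y'=Cu+g(t,v,y). \tag{2.1}$$

Here $|b|=1$, $\operatorname{Sgn}0=[-1,1]$, and the initial state is fixed with $v(t_0)\ge0$. Any relay system $x'\in f(t,x)+Du-e\operatorname{Sgn}(c^Tx)$ with $c^Te>0$ and $D^Tc\ne0$ takes this form after a linear change of coordinates.

**(A1)** The functions $a,g,\psi$ are $C^1$ with bounded first derivatives, $a$ and $g$ are bounded, and $2K>W:=A+\sup|a|$.

A Filippov solution exists. Monotonicity of $\operatorname{Sgn}$ and Gronwall's inequality show that it is unique, and that it depends Lipschitz continuously, in the uniform norm, on the initial state and on $u\in L^1$.

Put $w(t)=b^Tu(t)+a(t,v(t),y(t))$. Since $2K>W$, we have $v\ge0$. Almost everywhere, $v'=w$ on $\{v>0\}$ and $v'=0\ge w$ on $\{v=0\}$. Hence, for $t_1\le t$,

$$v(t)=\max\Big\{v(t_1)+\int_{t_1}^tw,\ \max_{t_1\le s\le t}\int_s^tw\Big\}. \tag{2.2}$$

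In the notation of [1], $h=-v$, discrete state 1 is $v>0$, and the Filippov coefficient is $\alpha_F=-w/(2K)$.

We call a control **$\delta$-exiting** if

$$\int_T(v'-w)\,dt\ge\delta\qquad\text{and}\qquad v(t_f)\ge\delta,$$

and **exiting** if this holds for some $\delta>0$. Thus an exiting trajectory slides with $\alpha_F>0$ for a positive time and ends off the surface. There is no restriction on the number or type of its switchings. Both quantities above are continuous in $u\in L^2$.

Suppose, for instance, that $v(t_0)=0$, that $\sup a<-A$ on an initial time interval, and that $\inf a>A$ on a final one. Then all controls are $\delta$-exiting with the same $\delta$.

Finally, $\mathcal U_N\subset\mathcal U$ denotes the controls that are constant on each of $N$ equal subintervals of $T$, and $P_N$ denotes averaging over these subintervals.

## 3. Adjoint equations

We need adjoint solutions at arbitrary controls. A **reset set** for $u$ is a closed set $R\subset\{v=0\}$ such that $v'=w$ almost everywhere outside $R$. The set $\{v=0\}$ itself is always one. Let $t^R=\min((R\cap[t,t_f])\cup\{t_f\})$, and consider

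$$
\begin{aligned}
p(t)&=\psi_v\,\mathbf 1\{R\cap[t,t_f]=\emptyset\}+\int_t^{t^R}(a_vp+g_v^Tq),\\
q(t)&=\psi_y^T+\int_t^{t_f}(a_y^Tp+g_y^Tq),
\end{aligned}\tag{3.1}
$$

with derivatives evaluated along the trajectory. This linear Volterra system has a unique bounded solution, with a bound independent of $u$, $R$ and $A$. We call $z=pb+C^Tq$ an **adjoint arc** at $u$, and $u+z$ an **adjoint gradient**.

Suppose that there are finitely many transversal switchings and that $u$ is continuous at each of them. Then (3.1) is the adjoint system of [1], with $(p,q)$ the components of $-\lambda_f$:

- The constraint $h_x\lambda_f=0$ gives $p=0$ during sliding.
- The jump condition at an entry time gives $p(t^-)=0$.
- At an exit the sliding field $f_F$ equals $f_1$, so the multiplier $\pi$ of [1, Appendix C] vanishes and $q$ is continuous.

Limits of these gradients are also covered. If $u_j\to u$ in $L^2$, then along a subsequence the reset sets are empty or converge in the Hausdorff metric to a reset set for $u$. The indicator and the upper limit in (3.1) converge outside a countable set, so the arcs converge by Gronwall's inequality.

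We make two more hypotheses.

**(A2)** There is $\mu>0$ such that every solution of (3.1) has $p\ge0$ on $T$, and $p(t)\ge\mu$ whenever $R\cap[t,t_f]=\emptyset$.

**(A3)** There is $\Lambda<A$ such that $|z|\le\Lambda$ for all adjoint arcs.

Hypothesis **(A3)** says that the control bound is large enough to be inactive. Hypothesis **(A2)** says that motion off the surface is penalized. It holds if $\psi_v\ge\mu_0>0$ and $g_v^Tq\ge0$, because then $p'\le-a_vp$ outside $R$. The inequality $g_v^Tq\ge0$ holds if $g$ does not depend on $v$. It also holds if $n=1$, $g_v\ge0$ and $\psi_y\ge\mu_0$ along trajectories, and $|a_y|$ is small enough to keep $q$ positive. The latter case includes a mass on a weak spring, with $y$ its position, and all $C^1$-small perturbations of its data $a,g,\psi$.

**Lemma 3.1.** *Assume **(A1)** and **(A2)**. There are constants $M$ and $V$ such that every adjoint arc $z$, with $\zeta=b^Tz$, has the following properties.*

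*(i) The function $\zeta(t)+Mt$ is nondecreasing. The variation of $z$ is bounded uniformly, and $\|z-P_Nz\|_1\le V/N$.*

*(ii) If $u$ is $\delta$-exiting and $\tau=\delta/W$, then $s=\max R$ exists and lies in $[t_0+\tau,t_f-\tau]$. Moreover $\zeta(s^+)-\zeta(s^-)\ge\mu$, and*

$$\int_{s-\ell}^sw\le0\le\int_s^{s+\ell}w\qquad(0<\ell\le\tau). \tag{3.2}$$

*Proof.* (i) Let $M_0$ bound the integrands in (3.1), and let $t<t'$. If $R\cap[t,t')=\emptyset$, then $|p(t)-p(t')|\le M_0(t'-t)$. Otherwise $p(t)\le M_0(t'-t)$ and $p(t')\ge0$. So $p+M_0t$ is nondecreasing. The claims follow because $p$ is bounded, $q$ is $M_0$-Lipschitz, and $\|z-P_Nz\|_1\le|T|\operatorname{Var}(z)/N$.

(ii) The function $v'-w$ has values in $[0,W]$, vanishes almost everywhere outside $R$, and has integral at least $\delta$. So $R\neq\emptyset$ and $s\ge t_0+\tau$. For $t\ge s$ we have $\int_s^tw=v(t)\ge0$. This gives $s\le t_f-\tau$ and the right inequality in (3.2). The left one follows from $\int_{s-\ell}^sw\le v(s)-v(s-\ell)\le0$. Finally, $p(s^-)\le p(s)=0$, $p(s^+)\ge\mu$, and $q$ is continuous. ∎

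**Example 3.2.** Take $T=[-2,2]$, $m=1$, $n=0$, $b=1$, $A=3/2$, $K=2$, $v(-2)=0$ and $\psi=v$. Let the load $a=a(t)$ belong to

$$\mathcal A=\{a\in C^\infty(T):\ a(t)=t\text{ outside }(0,1),\ \tfrac12\le a'\le\tfrac32\}.$$

This is a body with dry friction under a growing load, and the cost is its final speed plus the control energy. By (2.2),

$$F_a(u)=\tfrac12\|u\|^2+\max_{s\in T}\int_s^2(u+a). \tag{3.3}$$

The adjoint arcs are the functions $\chi_s=\mathbf 1_{(s,2]}$, where $s$ is a maximizer in (3.3). Hypotheses **(A1)**–**(A3)** hold. Since $w\le t+3/2$ on $[-2,-3/2]$ and $w\ge t-3/2$ on $[3/2,2]$, every control is $\frac18$-exiting.

Let

$$u_a^*=-\min\{1,\max\{0,a\}\}=-\int_0^1\chi_s\,a'(s)\,ds .$$

Bound the maximum in (3.3) from below by its average with respect to $a'(s)\,ds$ on $[0,1]$. Equality holds at $u_a^*$, where every $s\in[0,1]$ is a maximizer. Completing the square gives

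$$F_a(u)-F_a(u_a^*)\ge\tfrac12\|u-u_a^*\|^2. \tag{3.4}$$

So $u_a^*$ is the unique minimizer. It holds the body exactly at the friction threshold throughout $[0,1]$.

## 4. The weak maximum principle

For **(P)** with a set $\mathcal U'$ of admissible controls, the maximum condition of [1] reads

$$\langle u+z,\tilde u-u\rangle\ge0\qquad\text{for all }\tilde u\in\mathcal U'. \tag{4.1}$$

The source of the difficulty is visible in the general formulas of [1]. At a transversal exit where the control is continuous, they give a jump of $\lambda_f^T(t^+)(f_2-f_1)(\alpha_F)_u$ in the gradient. Unless this quantity is zero, the gradient cannot vanish on both sides of the exit. The next theorem shows that, for **(P)**, neither a discontinuous control nor averaging finitely many adjoints removes the defect.

**Theorem 4.1.** *Assume **(A1)** and **(A2)**. For every $\delta>0$ there is $c_\delta>0$ with the following property. If $u\in\mathcal U$ is $\delta$-exiting, $z_1,\dots,z_k$ are adjoint arcs at $u$, and $\theta_i\ge0$ sum to one, then*

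$$\Big\|u+\sum_{i=1}^k\theta_iz_i\Big\|_1\ge\frac{c_\delta}{k}.$$

*Proof.* Put $r=u+\sum\theta_iz_i$ and

$$H(t)=b^Tr(t)-w(t)=\sum\theta_i\zeta_i(t)-a(t,v(t),y(t)).$$

The last term is Lipschitz in $t$, uniformly in $u$. By Lemma 3.1 there is a constant $B>0$ such that $H+Bt$ is nondecreasing. The $i$-th arc contributes a jump of at least $\mu\theta_i$ to $H$ at its last reset time $s_i$.

Let $0<\ell\le\tau$, and let $s$ be one of the $s_i$. By (3.2),

$$
\begin{aligned}
\int_{s-\ell}^{s+\ell}|r|
&\ge\int_s^{s+\ell}b^Tr-\int_{s-\ell}^sb^Tr\\
&\ge\int_{s-\ell}^s\big(H(t+\ell)-H(t)\big)\,dt\\
&\ge\mu\sum_j\theta_j\,(\ell-|s_j-s|)_+-B\ell^2 .
\end{aligned}\tag{4.2}
$$

Choose a maximal subset $S$ of $\{s_1,\dots,s_k\}$ whose points are more than $\ell/2$ apart. Every $s_j$ is within $\ell/2$ of a point of $S$. Each time belongs to at most four of the intervals $(s-\ell,s+\ell)$, $s\in S$. Summing (4.2) over $S$ gives

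$$4\|r\|_1\ge\mu\ell/2-kB\ell^2.$$

Take $\ell=\ell_0/k$ with $\ell_0=\min\{\tau,\mu/(4B)\}$. The claim follows with $c_\delta=\mu\ell_0/16$. ∎

**Corollary 4.2.** *Assume **(A1)**–**(A3)**. Given $\delta$ and $k$, there is $N_0$ such that the following holds whenever $N\ge N_0$ and $\mathcal U_N\subset\mathcal U'\subset\mathcal U$. No $\delta$-exiting $u\in\mathcal U'$ satisfies (4.1) with $z$ a convex combination of $k$ adjoint arcs at $u$. In particular, for $\mathcal U'=\mathcal U$ no exiting control satisfies (4.1) with any finite convex combination.*

*Proof.* By **(A3)**, $\tilde u=-P_Nz$ is admissible. The left side of (4.1) is then

$$-\|u+z\|^2+\langle u+z,z-P_Nz\rangle\le-\frac{c_\delta^2}{|T|k^2}+\frac{2AV}{N},$$

which is negative for large $N$. ∎

The corollary applies to piecewise polynomial controls of any degree on the grids used in [1].

The order $1/k$ cannot be improved. In Example 3.2 with $a(t)=t$, the times $s_i=(i-\frac12)/k$ give

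$$\Big\|u_a^*+\frac1k\sum_{i=1}^k\chi_{s_i}\Big\|_1=\frac1{4k}.$$

Each $\chi_{s_i}$ is also the classical adjoint at the nearby control $u_a^*+\epsilon(t-s_i)$, for small $\epsilon>0$. That control has a single transversal exit at $s_i$.

## 5. Calculating the optimal control by descent

Problem **(P)** has no terminal constraints, so the penalty term of [1] is absent. By **(A3)**, the direction finding subproblem on $\mathcal U$ has the solution $-(u+z)$, and the descent function equals $-\|u+z\|^2$. The algorithm of [1] therefore takes the following form.

**Algorithm.** Fix $\gamma,\eta\in(0,1)$ and $u_0\in\mathcal U$. For $k=0,1,\dots$:

1. Compute an adjoint arc $z_k$ at $u_k$. Stop if $u_k+z_k=0$.
2. Take the largest $\alpha_k\in\{1,\eta,\eta^2,\dots\}$ for which

$$u_{k+1}=(1-\alpha_k)u_k-\alpha_kz_k\quad\text{satisfies}\quad F(u_{k+1})\le F(u_k)-\gamma\alpha_k\|u_k+z_k\|^2. \tag{5.1}$$

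On $\mathcal U_N$ one replaces $z_k$ by $P_Nz_k$.

On $\mathcal U$, Theorem 4.1 shows that the stopping test is never met at an exiting control. The line search may break down at a point where $F$ is not differentiable. We show that the algorithm also fails when this does not happen.

We say that $u$ has a **descent direction** if there are $d\in L^\infty$ and $c>0$ such that $u+\kappa d\in\mathcal U$ and $F(u+\kappa d)\le F(u)-c\kappa$ for all small $\kappa>0$. Such a control is not a local minimizer, even in $L^\infty$.

**Lemma 5.1.** *Assume **(A1)** and $\sup|u|<A$. Suppose that $b^Tu$ has one-sided limits at some $\sigma\in(t_0,t_f)$ and jumps downward there. Then $u$ has a descent direction.*

The proof is given in Appendix A.

**Theorem 5.2.** *Assume **(A1)**–**(A3)**. Let $u_0\in\mathcal U$ be continuous, and let $\{u_k\}$ be an infinite sequence satisfying (5.1) with any $\gamma>0$ and any $\alpha_k\in(0,1]$.*

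*(i) If $\{u_k\}$ has an exiting accumulation point $\bar u$ in $L^2$, then $u_k\to\bar u$ in $L^\infty$, and $\bar u$ has a descent direction.*

*(ii) If all controls are $\delta$-exiting for one $\delta>0$, then $\{u_k\}$ converges, and its limit has a descent direction.*

*Proof.* (i) For some $\delta,\rho>0$, all controls within distance $\rho$ of $\bar u$ are $\delta$-exiting. By Theorem 4.1, $\|u+z\|\ge c>0$ in this ball. The values $F_k=F(u_k)$ decrease to $F(\bar u)$. Whenever $u_k$ is in the ball, (5.1) gives

$$\|u_{k+1}-u_k\|\le\frac{F_k-F_{k+1}}{\gamma c},\qquad \alpha_k\le\frac{F_k-F_{k+1}}{\gamma c^2}. \tag{5.2}$$

We use the usual trapping argument (cf. [10]). Choose $k_0$ with $\|u_{k_0}-\bar u\|+(F_{k_0}-F(\bar u))/(\gamma c)<\rho$. By (5.2) and induction, all later iterates stay in the ball. Hence $\sum\alpha_k<\infty$.

Unrolling the recursion gives

$$u_k=\omega_ku_0-\sum_{j<k}\theta_{jk}z_j,\qquad \omega_k=\prod_{i<k}(1-\alpha_i),\qquad\theta_{jk}=\alpha_j\prod_{j<i<k}(1-\alpha_i), \tag{5.3}$$

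where $\omega_k+\sum_j\theta_{jk}=1$. As $k\to\infty$, we have $\omega_k\to\omega<1$ and $\theta_{jk}\to\theta_j$. Because the steps are positive and summable, $\theta_j>0$ for all large $j$. Since $\theta_{jk}\le\alpha_j$, dominated convergence gives the uniform limit

$$\bar u=\omega u_0-\sum_j\theta_jz_j,\qquad|\bar u|\le\omega A+(1-\omega)\Lambda<A.$$

Take $j\ge k_0$ with $\theta_j>0$. By Lemma 3.1, $\zeta_j$ jumps up by at least $\mu$ at an interior time. No other term can cancel this jump, because every $\zeta_i+Mt$ is nondecreasing and $u_0$ is continuous. So $b^T\bar u$ jumps down by at least $\mu\theta_j$, and Lemma 5.1 applies.

(ii) Now (5.2) holds for all $k$, and $F$ is bounded below. So the sequence converges, and (i) applies. ∎

The compactness hypothesis **(CC)** of [1] holds for $\mathcal U_N$ but not for $\mathcal U$. The next theorem shows that working on $\mathcal U_N$ and refining the grid does not remove the error. It covers finite as well as infinite runs.

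**Theorem 5.3.** *Assume **(A1)**–**(A3)**, and let all controls be $\delta$-exiting for one $\delta>0$. Let $u_0$ be a constant control with an adjoint arc $z_0$. Suppose that the derivative of $F$ at $u_0$ in the direction $d=-(u_0+z_0)$ equals $-\|d\|^2$. Fix $\gamma,\eta\in(0,1)$, and let $u_k^N$ be the iterates of Algorithm on $\mathcal U_N$ started with $u_0,z_0$.*

*Then, for any choice of iterates $u^N_{k_N}$ with $k_N\ge1$, this sequence is relatively compact in $L^2$. Each of its accumulation points as $N\to\infty$ has a descent direction. Consequently,*

$$\liminf_{N\to\infty}\ \Big(\inf_kF(u_k^N)-\min_{\mathcal U_N}F\Big)>0 .$$

The proof is given in Appendix B. We have not tried to optimize the gap, and the proof gives only a small one.

The theorem applies to Example 3.2 with $a(t)=t$ and $u_0=0$. The initial trajectory has a single transversal exit at $t=0$, and $F(-\alpha\chi_0)=2-2\alpha+\frac32\alpha^2$ with $\|\chi_0\|^2=2$.

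## 6. The number of adjoint evaluations

We now determine what other algorithms can achieve on Example 3.2. One **evaluation** at $u\in\mathcal U$ returns $F_a(u)$ and the gradient $u+\chi_s$, where $s$ is the largest maximizer in (3.3). This $s$ is the last time at which the body is at rest.

**Theorem 6.1.** *Consider Example 3.2.*

*(i) Let $a(t)=t$. If $u\in\mathcal U$ is a linear combination of $k$ adjoint arcs, computed at arbitrary controls, then*

$$\|u-u_a^*\|\ge\frac1{\sqrt{12}\,(k+1)},\qquad F_a(u)-F_a(u_a^*)\ge\frac1{24(k+1)^2}.$$

*(ii) There is $c>0$ with the following property. Let a possibly randomized algorithm learn about $a$ only through $k\ge1$ evaluations and return $\hat u\in\mathcal U$. Then for some $a\in\mathcal A$,*

$$\mathbb E\,F_a(\hat u)-F_a(u_a^*)\ge\tfrac12\,\mathbb E\,\|\hat u-u_a^*\|^2\ge c/k^2 .$$

*(iii) Let $u_0=0$, and let $s_j$ be the time returned at $u_j$. Let $u_k$ minimize the cutting plane model*

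$$\tfrac12\|u\|^2+\max_{j<k}\int_{s_j}^2(u+a)$$

*over $\mathcal U$. This model is determined by the first $k$ evaluations. For every $a\in\mathcal A$ and $k\ge2$,*

$$F_a(u_k)-F_a(u_a^*)\le\frac3{4(k-1)^2}.$$

Part (i) concerns a single, fully known problem. It covers every method that starts at zero and stays in the span of the gradients it has computed. Examples are conjugate gradient methods, bundle methods, and BFGS with a scalar initial matrix. Part (ii) needs no span assumption; its proof uses the string guessing idea of [11]. The method in (iii) turns out to be the sandwich algorithm with the chord rule, whose quadratic rate is due to Rote [12]. We include a short proof for our case.

*Proof.* (i) On $[0,1]$, the function $u$ is constant on at most $k+1$ intervals, of lengths $\ell_i$, while $u_a^*=-t$. So

$$\|u-u_a^*\|^2\ge\sum\ell_i^3/12\ge(k+1)^{-2}/12 .$$

Now use (3.4).

(ii) Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $|\beta''|\le\frac12$. Put $L=4k$ and $\beta_j(t)=L^{-2}\beta(Lt-j+1)$ for $j=1,\dots,L$. Let

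$$a=t-\sum_j\xi_j\beta_j'\in\mathcal A,$$

where the $\xi_j\in\{0,1\}$ are independent fair bits. It suffices to bound the error averaged over $\xi$, and for this we may fix the random choices of the algorithm.

For a query $u$, put $\Phi(s)=\int_s^2(u+t)\,dt$. The $\beta_j$ are nonnegative and have disjoint supports, so

$$\int_s^2(u+a)=\max\Big\{\Phi(s),\ \max_{j:\,\xi_j=1}(\Phi+\beta_j)(s)\Big\}.$$

Attach to each $j$ the pair consisting of the maximum of $\Phi+\beta_j$ and its largest maximizer. These pairs depend only on $u$. Inspect the bits in decreasing lexicographic order of the pairs, until a bit equal to 1 is met or none remains. The inspected bits determine the answer to the query.

A query stops at the latest at the first newly inspected bit that equals 1. So it inspects at most two new bits in expectation. After $k$ queries, the expected number of uninspected bits is at least $2k$.

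Given the inspections, $\hat u$ is determined and the remaining bits are still fair. On $(0,1)$ we have $u_a^*=-t+\sum\xi_j\beta_j'$. Each uninspected bit therefore contributes at least $\frac14\|\beta_j'\|^2=\|\beta'\|^2/(4L^3)$ to the expected squared error. The total is at least $\|\beta'\|^2/(128k^2)$, and (3.4) completes the proof.

(iii) Directly, $s_0=0$, $u_1=-\chi_0$ and $s_1=1$. Suppose that $k\ge2$ and that $s_0,\dots,s_{k-1}$ divide $[0,1]$ into $k-1$ cells. Let $G$ equal $0$ for $t<0$, equal $1$ for $t>1$, and equal the mean $a_I$ of $a$ on each cell $I$. Then $G$ is a convex combination of the $\chi_{s_j}$, and all $k$ integrals in the model are equal at $-G$. These are the optimality conditions for the model, so $u_k=-G$.

The model is a lower bound for $F_a$. Hence

$$F_a(u_k)-F_a(u_a^*)\le\epsilon_k:=\max_Ie(I),\qquad e(I)=\max_{s\in I}\int_s^{\sup I}(a-a_I).$$

The next time $s_k$ is the interior point with $a(s_k)=a_I$ in a cell with $e(I)=\epsilon_k$. It splits $I$ into two parts $I_\pm$, and for each of them

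$$e(I)=\int_{I_\pm}|a-a(s_k)|\le\tfrac34|I_\pm|^2 .$$

The number $e(I)$ is the largest vertical distance between a primitive of $a$, which is convex, and its chord over $I$. It does not increase on passing to a subinterval, so $\epsilon_k$ is nonincreasing. For $k\ge3$, every cell therefore has length at least $(4\epsilon_k/3)^{1/2}$. The $k-1$ lengths sum to one, which gives the bound. For $k=2$ it follows from the last display. ∎

By (3.4), the cutting plane method achieves $\|u_k-u_a^*\|=O(1/k)$. One might hope to match this by changing only the line search in Algorithm. That is impossible, even if the steps are chosen with knowledge of the solution.

**Theorem 6.2.** *In Example 3.2 let $a(t)=t$, $u_0=0$ and $u_{k+1}=u_k-\alpha_k(u_k+z_k)$. Here $z_k$ is any adjoint arc at $u_k$, and the $\alpha_k\in[0,1]$ are arbitrary. Then*

$$\limsup_{k\to\infty}\frac{k}{\sqrt{\log k}}\,\|u_k-u_a^*\|\ge\frac1{4000}.$$

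The proof, in Appendix C, applies Roth's method for irregularities of distribution [13] to the exit times. A link between greedy first order iterations and quadrature appears in [14]. A different logarithmic loss is proved in [15], for predetermined steps in the worst case over Lipschitz convex functions. Here the problem is fixed and the steps may depend on it.

## 7. Conclusions

For relay problems satisfying **(A1)**–**(A3)**, the transversality and dwell time hypotheses of [1] cannot simply be dropped. A minimizer over $\mathcal U$ that slides and ends off the surface satisfies no weak maximum principle built from finitely many adjoint arcs. It is also not an accumulation point of any infinite Armijo sequence with a continuous initial control. On the dry friction family, a method that retains its adjoint solutions does converge, and its cost error of order $k^{-2}$ is optimal.

We have not treated adjoints of the opposite sign, active control bounds, or terminal constraints. We do not know whether the factor $\sqrt{\log k}$ in Theorem 6.2 is attained.

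## Appendix A. Proof of Lemma 5.1

Let $J>0$ be the size of the jump. Put $d=-b$ on $(\sigma-\epsilon,\sigma)$, $d=b$ on $(\sigma,\sigma+\epsilon)$, and $d=0$ elsewhere. Let $0<\kappa\le\min\{J/4,\,A-\sup|u|\}$. We mark quantities belonging to $u+\kappa d$ by the superscript $\kappa$. The constants in $O(\cdot)$, and the required smallness of $\epsilon$, do not depend on $\kappa$.

For small $\epsilon$, the function $b^Tu$ is within $J/4$ of its one-sided limit on each of the two intervals. Hence

$$\tfrac12\|u+\kappa d\|^2-\tfrac12\|u\|^2\le-\kappa\epsilon J/2+\kappa^2\epsilon\le-\kappa\epsilon J/4 .$$

The two states coincide up to $\sigma-\epsilon$ and differ by $O(\kappa\epsilon)$ afterwards. So $w^\kappa-w=-\kappa+O(\kappa\epsilon)$ on the left interval, and $w^\kappa-w=\kappa+O(\kappa\epsilon)$ on the right one. Since $\int d=0$, we have $(y^\kappa-y)(\sigma+\epsilon)=O(\kappa\epsilon^2)$. We claim the same estimate for $v^\kappa-v$.

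If $v(\sigma)>0$, then for small $\epsilon$ both $v$ and $v^\kappa$ are positive on $[\sigma-\epsilon,\sigma+\epsilon]$. The claim follows by integrating $w^\kappa-w$.

If $v(\sigma)=0$, then $\int_{\sigma-\ell}^\sigma w\le0$ for all small $\ell>0$. Thus $w(\sigma^-)\le0$ and $w(\sigma^+)\le-J$. For small $\epsilon$ we have $w^\kappa\le w$ on the left interval, so (2.2) gives $v^\kappa(\sigma)\le v(\sigma)=0$. On the right interval both $w$ and $w^\kappa$ are negative. Hence $v^\kappa(\sigma+\epsilon)=v(\sigma+\epsilon)=0$, and the claim holds.

The controls agree after $\sigma+\epsilon$, so the terminal states differ by $O(\kappa\epsilon^2)$. Therefore

$$F(u+\kappa d)-F(u)\le-\kappa\epsilon J/4+O(\kappa\epsilon^2).$$

Fixing a small $\epsilon$ proves the lemma. ∎

## Appendix B. Proof of Theorem 5.3

By the assumption on the directional derivative, some power $\alpha_*$ of $\eta$ satisfies

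$$F(u_0+\alpha_*d)<F(u_0)-\gamma\alpha_*\|d\|^2 .$$

The first direction on $\mathcal U_N$ is $P_Nd$, which tends to $d$. So for large $N$ the first step exists, and $\alpha_0^N\ge\alpha_*$.

By Theorem 4.1 and Lemma 3.1(i), there is $c>0$ such that $\|u+P_Nz\|\ge c$ for all large $N$, all $u\in\mathcal U_N$ and all arcs $z$ at $u$. The Armijo inequality then gives

$$\sum_k\alpha_k^N\le S:=\frac{F(u_0)-\inf_{\mathcal U}F}{\gamma c^2}.$$

As in (5.3), with $k=k_N$,

$$u_k^N=\omega^Nu_0-P_NZ^N,\qquad Z^N=\sum_{j<k}\theta_{jk}z_j,\qquad\omega^N+\sum_{j<k}\theta_{jk}=1.$$

Let $j$ be the last index below $k$ with $\alpha_j^N>\frac12$, or $j=0$ if there is none. Since $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$,

$$\theta_{jk}\ge\theta_*:=\min\{\alpha_*,\tfrac12\}\,4^{-S}.$$

By Lemma 3.1, $b^TZ^N+Mt$ is nondecreasing and jumps by at least $\mu\theta_*$ at some $\sigma_N\in[t_0+\tau,t_f-\tau]$.

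The functions $Z^N$ are uniformly bounded and have uniformly bounded variation. By Helly's theorem, every subsequence has a further subsequence along which $Z^N\to Z$ pointwise, $\sigma_N\to\sigma$, and $\omega^N\to\omega\le1-\theta_*$. For $t<\sigma<t'$ we obtain

$$b^TZ(t')-b^TZ(t)\ge\mu\theta_*-M(t'-t).$$

Along this subsequence $u^N_{k_N}\to\bar u=\omega u_0-Z$ in $L^2$. We have $|\bar u|\le\omega A+(1-\omega)\Lambda<A$, and $b^T\bar u$ has bounded variation and jumps down at $\sigma$. By Lemma 5.1, $\bar u$ has a descent direction.

For the last assertion, choose $k_N\ge1$ with $F(u^N_{k_N})\le\inf_kF(u^N_k)+1/N$, and start from a subsequence that realizes the lower limit. The functional $F$ is continuous and $P_Nu\to u$ for every $u\in\mathcal U$, so $\min_{\mathcal U_N}F\to\inf_{\mathcal U}F$. The lower limit therefore equals $F(\bar u)-\inf_{\mathcal U}F>0$. ∎

## Appendix C. Proof of Theorem 6.2

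Write $z_k=\chi_{s_k}$, $G_k=-u_k$ and $e_k=\|u_k-u_a^*\|$. Each $G_k$ is a nondecreasing step function with values in $[0,1]$. So $w=t-G_k$ is negative for $t<0$ and positive for $t>1$, which gives $s_k\in[0,1]$. Also $e_k>0$.

Suppose that $e_k\le\epsilon\sqrt{\log k}/k$ for all large $k$. We show that $\epsilon\ge1/4000$.

*Step 1: weights.* On $(0,1)$ put $D_k=G_k-t$. Then

$$D_{k+1}=(1-\alpha_k)D_k+\alpha_k(\chi_{s_k}-t).$$

Since $\int_0^1(\chi_s-t)^2\,dt\ge1/12$, we get $\alpha_k\le4(e_k+e_{k+1})\to0$. Infinitely many steps are positive, because $0<e_k\to0$. Choose $k_0$ with $\alpha_{k_0}>0$ and $\alpha_k<1$ for all $k\ge k_0$. Set $Q_k=\prod_{k_0\le i<k}(1-\alpha_i)^{-1}$. Then

$$Q_{k+1}D_{k+1}-Q_kD_k=(Q_{k+1}-Q_k)(\chi_{s_k}-t),\qquad Q_{k+1}-Q_k=\alpha_kQ_{k+1}. \tag{C.1}$$

For $k>k_0$, the function $G_k$ jumps at $s_{k_0}$ by at least $J=(Q_{k_0+1}-1)/Q_k\le1$. The function $u_a^*$ is 1-Lipschitz. Comparing the integrals of $G_k+u_a^*$ over the intervals of length $J/2$ on the two sides of $s_{k_0}$ gives

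$$\int_{|t-s_{k_0}|<J/2}|G_k+u_a^*|\ge J^2/4 .$$

Hence $e_k\ge J^{3/2}/4$, and so $Q_k\ge k^{3/5}$ for large $k$. It follows that $Q_{2n}\ge\sqrt2\,Q_n$ for infinitely many integers $n$. Fix a large such $n$, and note that $Q_{2n}\le4(Q_{2n}-Q_n)$.

*Step 2: a discrepancy function.* Put $x_k=(Q_k-Q_n)/(Q_{2n}-Q_n)$ for $n\le k\le2n$. On the unit square define

$$\Delta(t,x)=\sum_{k=n}^{2n-1}(x_{k+1}-x_k)\,\mathbf 1\{t>s_k,\ x>x_k\}-tx .$$

For $x_k<x<x_{k+1}$, summing (C.1) gives

$$\Delta(t,x)=\frac{Q_{k+1}D_{k+1}(t)-Q_nD_n(t)}{Q_{2n}-Q_n}+t\,(x_{k+1}-x).$$

Let $e=\max_{n\le k\le2n}e_k$. The first term has $L^2(0,1)$ norm at most $8e$, and $x_{k+1}-x_k\le4\alpha_k\le32e$. Thus

$$\|\Delta\|\le40e\le40\,\epsilon\sqrt{\log n}/n. \tag{C.2}$$

*Step 3: Roth's argument.* Choose $j$ with $2n\le2^j<4n$. There are $j+1$ shapes of dyadic rectangles of area $2^{-j}$. For each shape, at least $2^{j-1}$ rectangles contain none of the $n$ points $(s_k,x_k)$, $n\le k<2n$, in their interior.

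On such a rectangle $E$, each indicator in $\Delta$ is constant in one of the two variables. So it is orthogonal to the $\pm1$-valued tensor Haar function $h_E$, whatever its weight. It follows that $|\langle\Delta,h_E\rangle|=|\langle tx,h_E\rangle|=|E|^2/16$. The functions $h_E$ are mutually orthogonal, with $\|h_E\|^2=|E|$. Bessel's inequality gives

$$\|\Delta\|^2\ge(j+1)\,2^{j-1}\,\frac{2^{-3j}}{256}\ge\frac{\log n}{8192\,n^2}.$$

Comparison with (C.2) yields $\epsilon\ge1/(40\sqrt{8192})>1/4000$. ∎
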